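# Sensor Scheduling with Packet Drops under Optimal Fusion: Approximate and Exact Threshold Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several sensors observe one linear Gaussian process and share an i.i.d. packet dropping channel. A remote estimator schedules them so as to trade estimation error against energy. Leong, Dey and Quevedo proved that the optimal schedule has a threshold structure when a suboptimal estimator, which keeps only the latest local estimate, is used. For local filters in steady state, we extend their theorem to the minimum mean square error estimator, with packets carrying either local estimates or complete measurement records. For vector systems and any number of sensors, over finite and infinite horizons, a larger error covariance never leads to a less reliable sensor, provided the increase exceeds a margin that tends to zero with the time since the last reception. The margin is zero for the suboptimal estimator and cannot be removed in general. For unstable systems and average cost, the structure is exact when energy is sufficiently expensive: between receptions, sensors are used in order of reliability. With complete records this holds at every energy price, after a delay independent of the price. Finally, for scalar systems with measurement transmission and average cost, the decision whether to transmit is a threshold rule if every sensor has signal-to-noise ratio at least $\sqrt{1+A^2}-1$, and this constant is sharp.

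## I. Introduction

In variance based event triggered estimation, a sensor is asked for data when the error covariance of the remote estimator has become too large [2]. With several sensors one must also decide whom to ask. A good estimator combines each new packet with the older ones, so the value of a packet depends on the history of receptions.

*Related Work:* Leong, Dey and Quevedo [1] minimize a weighted sum of error covariance and energy over a shared packet dropping channel. Their main result [1, Theorem IV.3 and Lemma IV.5] states that the advantage of transmitting increases with the error covariance, and that switching between sensors is of threshold type. It is proved for an estimator that discards its old estimate at each reception, and it compares only covariances that are ordered as matrices. That estimator is optimal for one sensor, a case also treated in [3], but not for several. No structural result for optimal fusion of local estimates is obtained in [1].

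Later work has considered sensors observing independent processes [4], switching rules for costs that depend on a vector of ages [5], and approximately optimal schedulers for fusing Wiener processes [6]. Encoders for two sensors with erasures are designed in [7]. We know of no extension of the theorem of [1] to optimal fusion.

For scalar systems with measurement transmission, Dance and Silander [8] prove threshold optimality with two actions, discounting and no packet drops; see [9] for work on the average cost case. A multi-sensor monotonicity result is stated in [1, Theorem V.2], but it does not hold without further assumptions (Remark V.3).

*Summary of Contributions:* We assume i.i.d. packet drops, local filters in steady state and the usual stability condition.

- For optimal fusion in vector systems, the comparison between two decisions of different reliability is a threshold test on one concave function of the error covariance. The error in this test vanishes as the time since the last reception grows (Theorems IV.1 and IV.2). For the estimator of [1] the error is zero, which recovers the theorem of [1] and covers incomparable covariances.
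- For unstable systems and average cost, sensors are used exactly in order of reliability when energy is sufficiently expensive. With complete records, or a scalar state, this holds for all energy costs after a delay independent of those costs (Theorem IV.5). Neither the error term nor the delay can be dropped in general (Example VI.3).
- For scalar measurement transmission and average cost, we find the sharp signal-to-noise ratio that guarantees a transmission threshold for any collection of sensors (Theorem V.1).

Two ingredients are borrowed. The observation that the direction of switching is determined by the reception probabilities is in the proof of [1, Theorem IV.3]. Concavity of covariance updates and value functions is used in [10], [11], [12]. Our main step is to show that the average cost per stage bounds the value of old information from above and the cost of a larger covariance from below. It then cancels, which leaves conditions free of the energy prices.

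Section II describes the model and Section III the optimization problems. Section IV contains the main structural results, Section V treats measurement transmission, and Section VI gives examples.

## II. System Model and Estimation Schemes

The process and the measurements are
$$x_{k+1}=Ax_k+w_k,\qquad y_{m,k}=C_mx_k+v_{m,k},\quad m=1,\dots,M,$$
with $x_k\in\mathbb R^n$. The noises are independent, white, zero mean and Gaussian, with covariances $Q$ and $R_m>0$. Each $(A,C_m)$ is detectable and $(A,Q^{1/2})$ is controllable. The stabilizable case reduces to this one in steady state, where uncontrollable stable modes carry no uncertainty. Sensor $m$ runs the steady state Kalman filter
$$\hat x_{m,k}=\bar A_m\hat x_{m,k-1}+K_my_{m,k},$$
where $\bar A_m$ is stable. Its error covariance is $\bar P_m$.

At time $k$ the remote estimator chooses $m_k\in\{0,\dots,M\}$, knowing the earlier channel outcomes. Decision $m\ge1$ uses energy $E_m>0$ and delivers a packet from sensor $m$ with probability $\lambda_m\in(0,1]$, independently of everything else. Decision $0$ is silence, with $\lambda_0=E_0=0$. Let $\mu$ be the spectral radius of $A$. We call $A$ unstable if $\mu>1$, and we assume throughout that
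$$(1-\lambda_{\max})\mu^2<1. \tag{1}$$

Matrix inequalities refer to the positive semi-definite order, and "increasing" is meant in the weak sense. Put $f(P)=APA^\top+Q$. For $S\subseteq\{1,\dots,M\}$, let $g_S(P)$ be the covariance obtained from $f(P)$ by a Kalman update with the sensors in $S$, so that $g_\emptyset=f$. For $S\ne\emptyset$, let $\bar P_S$ be the fixed point of $g_S$.

By controllability there is $N\le n$ with
$$G\triangleq g_{\{1,\dots,M\}}^N(0)>0.$$
Fix $\kappa\geq1$ with $\bar P_m\le\kappa G$ for all $m$. For $S\neq\emptyset$ and $s\in[0,1]$, concavity gives $g_S^N(s\bar P_S)\ge(s+(1-s)/\kappa)\bar P_S$. Hence
$$g_S^t(0)\ge(1-\eta_t)\bar P_S,\qquad \eta_t\triangleq(1-1/\kappa)^{\lfloor t/N\rfloor}. \tag{2}$$

### A. Four Schemes

Each scheme has a state $X$, which is a positive semi-definite matrix or a tuple of such matrices. The remote error covariance is a block $P(X)$ of it. In one step, $X$ moves to $U_mFX$ if a packet from sensor $m$ arrives, and to $FX$ if nothing arrives.

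**(S1) Replacement.** The received local estimate replaces the remote estimate, as in [1, Section IV]. Here $X=P$, $F=f$ and $U_mX=\bar P_m$.

**(S2) Optimal fusion of local estimates.** Packets carry $\hat x_{m,k}$, and the remote estimate is the conditional mean of $x_k$ given everything received. The state $X$ is the conditional covariance of $\xi_k=(x_k,\hat x_{1,k},\dots,\hat x_{M,k})$. The map $F$ is the affine covariance prediction for this linear system, and $U_m$ conditions on the block $\hat x_{m,k}$. We use the conditional mean itself, rather than the recursive fusion rule in [1, Section II-A].

**(S3) Optimal fusion of complete records.** A packet carries all undelivered measurements of its sender, and the remote estimate is again the conditional mean. No packet can be more informative (cf. [7]). Let $X_S$ be the covariance of $x_k$ given the received data and all measurements up to time $k$ of the sensors in $S$. Then $X=(X_S)_S$ satisfies
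$$P(X)=X_\emptyset,\qquad (FX)_S=g_S(X_S),\qquad (U_mX)_S=X_{S\cup\{m\}}.$$

**(S4) Measurements, scalar system.** Packets carry $y_{m,k}$, and all $C_m\ne0$. Here $X=P$, $F=f$ and $U_mP=P/(1+r_mP)$, where $r_m=C_m^2/R_m$.

### B. Common Properties

We take $\xi_0$ to be known, so that $X_0=0$, and count time $0$ as a reception time. Any state reachable from $0$ may also serve as the initial state. A *predicted state of age* $t\ge1$ is $Y=F^tX$, where $X$ is reachable at a reception time.

**Lemma II.1.** In each of the four schemes:

(i) $F$ and $U_m$ are concave and increasing, and $P(FX)=f(P(X))$.

(ii) There are states $\bar X_m$ and numbers $\varepsilon_t\downarrow0$ in $[0,1]$, depending only on $A$, $Q$ and the pairs $(C_m,R_m)$, such that
$$(1-\varepsilon_t)\bar X_m\le U_mY\le\bar X_m \tag{3}$$
for every predicted state $Y$ of age at least $t$. One can take $\varepsilon_t=0$ in (S1) and $\varepsilon_t\le\eta_t$ in (S3).

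(iii) For some constant $c$, every reachable state satisfies $\|X\|\le c(1+\operatorname{tr}P(X))$.

*Proof.* (i) A conditional covariance is the least element, over all gains, of a family of increasing affine functions of the prior covariance. It is therefore concave and increasing. The identity holds by construction.

(ii) Scheme (S1) is immediate. In the other schemes receptions only reduce the state. Thus a predicted state at time $k$ of age at least $t$ satisfies $F^t0\le Y\le F^k0$.

The sequence $U_mF^t0$ increases, and it is bounded. In (S2) this holds because $x_k-\hat x_{m,k}$ and $\hat x_{l,k}-\hat x_{m,k}$ have bounded covariances. In (S3) the entries are $g^t_{S\cup\{m\}}(0)$, and in (S4) the bound is $1/r_m$. Let $\bar X_m$ be the limit. Every term has its range inside that of $\bar X_m$, so convergence gives (3). For (S3), use (2).

(iii) In (S2), the conditional covariance of $\hat x_{m,k}$ is at most $2P(X)+2\bar P_m$. In (S3), $X_S\le\bar P_S$ for $S\ne\emptyset$. In the other schemes $X=P(X)$. ∎

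## III. Optimization of the Schedule

The cost per stage is $\beta\operatorname{tr}P(X_k)+(1-\beta)E_{m_k}$, with $\beta\in(0,1)$. We divide by $\beta$ and write $e_m=(1-\beta)E_m/\beta$. The symbols $e_{\min}$ and $e_{\max}$ refer to $m\geq1$. Terms multiplied by $\lambda_0$ are zero.

The finite horizon problem is solved by the recursion
$$J_0(X)=\operatorname{tr}P(X),\qquad J_{K+1}(X)=\operatorname{tr}P(X)+\min_m\psi_{m,K}(FX),$$
$$\psi_{m,K}(Y)=e_m+\lambda_mJ_K(U_mY)+(1-\lambda_m)J_K(Y).$$
When $K$ further decisions follow the current one, the optimal decisions at $Y$ are the minimizers of $\psi_{m,K}(Y)$. By induction, $J_K(X)-\operatorname{tr}P(X)$ is concave and increasing.

The infinite horizon problem is to minimize the upper limit of the expected average cost. The important part of the next result is the uniform bound (5).

**Theorem III.1.** In each scheme there are $\rho>0$ and a function $H\ge0$, with $H(0)=0$ and $H(X)-\operatorname{tr}P(X)$ concave and increasing, such that
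$$\begin{aligned}H(X)&=\operatorname{tr}P(X)-\rho+\min_m\psi_m(FX),\\ \psi_m(Y)&=e_m+\lambda_mH(U_mY)+(1-\lambda_m)H(Y).\end{aligned} \tag{4}$$
The optimal average cost is $\rho$, and every schedule that uses minimizers in (4) attains it. Moreover,
$$H(X)\le b\rho\max\{1,\|X\|\}, \tag{5}$$
where $b$ does not depend on $\beta$, the $E_m$ or the $\lambda_m$.

*Proof.* See Appendix A. ∎

Over the infinite horizon, an *optimal decision* will always mean a minimizer in (4). By (5) there is $B$, independent of $\beta$, the $E_m$ and the $\lambda_m$, such that
$$H(\bar X_m)\le B\rho\quad\text{for all }m. \tag{6}$$
Appendix A shows that $B=N\kappa$ will do in (S3). The finite horizon counterpart is as follows.

**Lemma III.2.** The constant $D\triangleq\sup_K\max_m[J_K(\bar X_m)-J_K(0)]$ is finite.

*Proof.* Following the minimizers in (4) gives $J_K(\bar X_m)\le(K+1)\rho+B\rho$.

Now take any schedule started at $0$, and put
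$$c_k=\mathbb E[\operatorname{tr}P(X_k)+e_{m_{k+1}}],\qquad q_k=\sum_{i<k}(c_i-\rho).$$
By (4), (5) and Lemma II.1(iii), there is a constant $b'$ with
$$0\le q_k+\mathbb EH(X_k)\le q_k+b'\rho(1+c_k).$$
If $c_k\ge\rho$ then $q_{k+1}\ge q_k$. Otherwise $q_{k+1}\ge q_k-\rho\ge-b'\rho(1+\rho)-\rho$. By induction this last bound holds for every $q_k$. Hence $J_K(0)\ge K\rho-b'\rho(1+\rho)$, and the claim follows. ∎

## IV. Structural Properties under Optimal Fusion

*Preliminaries:* We say that $Y'$ *dominates* $Y$ if every optimal decision at $Y'$ has reception probability at least that of every optimal decision at $Y$. In particular, if transmitting is optimal at $Y$, then silence is not optimal at $Y'$. Define
$$\Lambda=\min\{1-\lambda_m/\lambda_l:\ 0\le m,l\le M,\ \lambda_m<\lambda_l\}.$$
Throughout this section, $P=P(Y)$ and $P'=P(Y')$.

### A. Finite Horizon Costs

**Theorem IV.1.** In each scheme, and for each $K$, there are numbers $w_{ml,K}$ and a concave function $W_K$ of the error covariance, with $W_K(P)-\operatorname{tr}P$ increasing, such that the following hold for predicted states $Y,Y'$ of age at least $t$.

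(i) If $\lambda_m<\lambda_l$, then
$$\big|\psi_{m,K}(Y)-\psi_{l,K}(Y)-(\lambda_l-\lambda_m)(W_K(P)-w_{ml,K})\big|\le\lambda_lD\varepsilon_t.$$

(ii) If $P'\ge P$ and $\operatorname{tr}(P'-P)>2D\varepsilon_t/\Lambda$, then $Y'$ dominates $Y$.

(iii) If $\operatorname{tr}P>\max_{\lambda_m<\lambda_l}(e_l+\lambda_lD)/(\lambda_l-\lambda_m)$, then every optimal decision at $Y$ schedules a most reliable sensor.

*Proof.* (i) By (3), monotonicity and concavity, every predicted state $Z$ of age at least $t$ satisfies
$$0\le J_i(\bar X_m)-J_i(U_mZ)\le\varepsilon_t[J_i(\bar X_m)-J_i(0)]\le D\varepsilon_t \tag{7}$$
for all $i$.

Until the next reception, a schedule is a fixed sequence $m_1,m_2,\dots$. Put $\pi_j=\prod_{i\le j}(1-\lambda_{m_i})$, with $\pi_0=1$. Conditioning on the time of that reception gives
$$J_K(Y)=\min_{m_1,\dots,m_K}\Big\{\sum_{j=0}^K\pi_j\operatorname{tr}f^j(P)+\sum_{j=1}^K\pi_{j-1}\big[e_{m_j}+\lambda_{m_j}J_{K-j}(U_{m_j}F^jY)\big]\Big\}. \tag{8}$$
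Define $W_K(P)$ by the same expression with $\bar X_{m_j}$ in place of $U_{m_j}F^jY$. Then $W_K(P)-\operatorname{tr}P$ is a minimum of finitely many increasing affine functions.

Since $\sum_j\pi_{j-1}\lambda_{m_j}\le1$, (7) shows that $d=W_K(P)-J_K(Y)$ lies in $[0,D\varepsilon_t]$. So does $d_m=J_K(\bar X_m)-J_K(U_mY)$. Put
$$w_{ml,K}=\frac{e_l-e_m+\lambda_lJ_K(\bar X_l)-\lambda_mJ_K(\bar X_m)}{\lambda_l-\lambda_m}. \tag{9}$$
The quantity to be bounded equals $\lambda_ld_l-[\lambda_md_m+(\lambda_l-\lambda_m)d]$. This is a difference of two numbers in $[0,\lambda_lD\varepsilon_t]$.

(ii) We have $W_K(P')-W_K(P)>2D\varepsilon_t/\Lambda$. By (i), whenever $\lambda_m<\lambda_l$, the difference $\psi_{m,K}-\psi_{l,K}$ is strictly larger at $Y'$ than at $Y$. So $l$ cannot be optimal at $Y$ while $m$ is optimal at $Y'$.

(iii) We have $J_K(Y)\ge J_K(0)+\operatorname{tr}P$ and $J_K(0)\le J_K(U_iY)\le J_K(0)+D$ for each sensor $i$. Hence, for $\lambda_m<\lambda_l$,
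$$\psi_{m,K}(Y)-\psi_{l,K}(Y)\ge(\lambda_l-\lambda_m)\operatorname{tr}P-e_l-\lambda_lD>0.\qquad∎$$

### B. Infinite Horizon Costs

The constant $D$ does not depend on the horizon, but it does depend on the energy costs. Over an infinite horizon there is a margin that does not.

**Theorem IV.2.** The following hold in each scheme.

(i) All three parts of Theorem IV.1 hold for the functions $\psi_m$ of (4), with $B\rho$ in place of $D$, for suitable numbers $w_{ml}$ and a concave function $W\ge0$ with $W(P)-\operatorname{tr}P$ increasing.

(ii) There is a constant $L$, independent of $\beta$, the $E_m$ and the $\lambda_m$, with the following property. If $Y,Y'$ are predicted states of age at least $t\ge N$, and
$$P'\ge(1+\delta)P\quad\text{for some }\delta\text{ with}\quad 2BL\varepsilon_t/\Lambda<\delta\le1,$$
then $Y'$ dominates $Y$.

*Proof.* (i) Let $V_\alpha$ be the discounted value function of Appendix A, and put
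$$W_\alpha(P)=\inf_{m_1,m_2,\dots}\sum_{j\ge0}\alpha^j\pi_j\big[\operatorname{tr}f^j(P)+\alpha e_{m_{j+1}}+\alpha\lambda_{m_{j+1}}V_\alpha(\bar X_{m_{j+1}})\big].$$
As in (8), $V_\alpha(Y)$ is the same infimum with $U_{m_{j+1}}F^{j+1}Y$ in place of $\bar X_{m_{j+1}}$. It follows that $W_\alpha(P)\ge W_\alpha(0)\ge V_\alpha(0)$, and that
$$0\le W_\alpha(P)-V_\alpha(Y)\le\varepsilon_t\max_m[V_\alpha(\bar X_m)-V_\alpha(0)]$$
when $Y$ has age at least $t$.

Use a most reliable sensor at every step. Then (1) and the bound (15) of Appendix A show that $W_\alpha(P)-V_\alpha(0)$ is bounded in $\alpha$ for each $P$. Let $W$ be a pointwise limit of $W_\alpha-V_\alpha(0)$ along a subnet of the net that defines $H$. It has the stated properties, and $0\le W(P)-H(Y)\le B\rho\varepsilon_t$. The proof of Theorem IV.1 now applies, with $H$ in place of $J_i$ and $J_K$ in (7) and (9).

(ii) The choice $m_1=0$ gives $W_\alpha(P)\le\operatorname{tr}P+\alpha W_\alpha(f(P))$. In the limit,
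$$W(f(P))-W(P)\ge\rho-\operatorname{tr}P.$$
Therefore, whenever $Z\ge P$ and $Z\ge f(P)$,
$$W(Z)-W(P)\ge\max\{\rho-\operatorname{tr}P,\ \operatorname{tr}Z-\operatorname{tr}P\}\ge\rho\Big(1-\frac{\operatorname{tr}P}{\operatorname{tr}Z}\Big). \tag{10}$$
The last step averages the two terms with weights $1-\operatorname{tr}P/\operatorname{tr}Z$ and $\operatorname{tr}P/\operatorname{tr}Z$.

By (3), the error covariances $P_0$ at reception times are bounded. Choose $L\ge2$ with $f^{N+1}(P_0)\le LG$ for all of them. Since $Y$ has age at least $N$, we can write $P=f^i(P_1)$ with $P_1=f^N(P_0)\ge G$. Hence
$$f(P)=f^i(f(P_1))\le f^i(LP_1)\le LP.$$
Now (10) gives $W(LP)-W(P)\ge\rho(L-1)/L$. By concavity, and since $\delta\le L-1$,
$$W(P')-W(P)\ge W((1+\delta)P)-W(P)\ge\delta\rho/L>2B\rho\varepsilon_t/\Lambda.$$
The conclusion follows as in Theorem IV.1(ii). ∎

**Remark IV.3.** In (S1) the maps $U_m$ are constant, so
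$$\psi_{m,K}-\psi_{l,K}=(\lambda_l-\lambda_m)(W_K-w_{ml,K})$$
on all positive semi-definite matrices, and likewise over the infinite horizon. This recovers the structural results [1, Theorem IV.3 and Lemma IV.5] in steady state. It also ranks incomparable covariances by the single number $W_K(P)$, and shows that the set where the more reliable of two decisions is preferred is convex.

### C. Exact Thresholds for Unstable Systems

For unstable systems, each step without a reception raises $W$ by a fixed fraction of $\rho$.

**Lemma IV.4.** Let $\mu>1$, and let $\mathcal P$ be a bounded set of matrices with $0\le P\le f(P)$. There is $\gamma>0$, depending only on $A$, $Q$ and $\mathcal P$, such that for all $P\in\mathcal P$ and $t\ge0$,
$$W(f^{t+1}(P))-W(f^t(P))\ge\gamma\rho.$$
For a scalar state one can take $\gamma=1-A^{-2}$.

*Proof.* Put $\Delta=f^{t+1}(P)-f^t(P)\ge0$. By (10), it suffices to show that $\operatorname{tr}\Delta\ge\gamma\operatorname{tr}f^{t+1}(P)$. The scalar case is immediate.

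In general, the Jordan form shows that $\|A^t\|$ lies between two positive multiples of $(t+1)^p\mu^t$, for some integer $p\ge0$. Since $f^N(0)>0$, there are $c_1,c_2>0$ with
$$\operatorname{tr}f^{t+1}(P)\le c_1\|A^t\|^2,\qquad\operatorname{tr}f^{t+j+N}(P)\ge c_2\mu^{2j}\|A^t\|^2.$$
So for a fixed large $j_0$ we have $\operatorname{tr}f^{t+j_0}(P)\ge2\operatorname{tr}f^{t+1}(P)$. Therefore
$$\operatorname{tr}f^{t+1}(P)\le\operatorname{tr}[f^{t+j_0}(P)-f^t(P)]=\sum_{i<j_0}\operatorname{tr}[A^i\Delta (A^i)^\top]\le\operatorname{tr}\Delta\sum_{i<j_0}\|A^i\|^2.\qquad∎$$

**Theorem IV.5.** Consider the infinite horizon problem with $\mu>1$.

(i) In (S1) and (S3), and in every scheme if the state is scalar, there is $t_0$, independent of $\beta$ and the $E_m$, with the following property. If $X$ is reachable at a reception time and $t'>t\ge t_0$, then $F^{t'}X$ dominates $F^tX$.

(ii) In every scheme, for given $E_1,\dots,E_M$, there is $\beta_0>0$ such that the following holds for $\beta\le\beta_0$. If optimal decisions are used from time $0$, then $\lambda_{m_k}$ is increasing in $k$ between any two consecutive receptions.

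Suppose the $\lambda_m$ are distinct. Part (ii) says that each reception is followed by a silent period, after which the sensors are tried in increasing order of reliability. Each is used for one block of time, possibly empty. The thresholds between the blocks may depend on the state at the last reception.

*Proof.* (i) In the cases listed, the covariances at reception times satisfy $P\le f(P)$. This is clear in (S1) and for scalar states. In (S3), the property $X\le FX$ holds at $0$ and is preserved by $F$. It is also preserved by $U_m$, because
$$X_{S\cup\{m\}}\le g_{S\cup\{m\}}(X_{S\cup\{m\}})\le g_S(X_{S\cup\{m\}}).$$
These covariances are bounded, so Lemma IV.4 applies. Choose $t_0$ with
$$2B\varepsilon_{t_0}<\Lambda\gamma. \tag{11}$$
Then $W$ rises by more than $2B\rho\varepsilon_{t_0}/\Lambda$ from age $t$ to age $t'$. Domination follows from Theorem IV.2(i), as in the proof of Theorem IV.1(ii).

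(ii) We first show that the silent periods are long. Let $X$ be reachable at a reception time, and let $t$ be the first age at which a transmission is optimal. Iterating (4) gives $B\rho\ge H(X)\ge e_{\min}-t\rho$. So no transmission is optimal before age
$$T=\lceil e_{\min}/\rho-B\rceil.$$

Consider the schedule that waits $\tau$ steps after each reception and then uses a most reliable sensor until it succeeds. By (1), its average estimation cost is a finite number $c(\tau)$, which does not depend on $\beta$. It transmits in at most a fraction $1/(\lambda_{\max}\tau)$ of the slots. Thus $\rho\le c(\tau)+e_{\max}/(\lambda_{\max}\tau)$ for every $\tau$. It follows that $\rho/e_{\min}\to0$ and $T\to\infty$ as $\beta\to0$. Once $T\ge t_0$, part (i) settles the cases that it covers.

It remains to treat (S2) for vector states. Let $P_0$ be the error covariance after a reception from sensor $i$, which occurs at age at least $T$. Using the local estimate alone gives $P_0\le\bar P_i$. Revealing $\xi$ at the previous reception time, and all later measurements of sensor $i$, gives $P_0\ge g_{\{i\}}^T(0)$. By (2),
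$$(1-\eta_T)\tilde P\le P_0\le\tilde P,\qquad\tilde P=\bar P_i.$$
For the period that starts at time $0$, the same holds with $\tilde P=0$. Put $P_t=f^t(P_0)$ and $\tilde P_t=f^t(\tilde P)$, so that $(1-\eta_T)\tilde P_t\le P_t\le\tilde P_t$. Since $W$ is nonnegative, concave and increasing,
$$(1-\eta_T)W(\tilde P_t)\le W(P_t)\le W(\tilde P_t).$$

Suppose that $l$ is optimal at age $t$, that $m$ is optimal at age $t'>t$, and that $\lambda_m<\lambda_l$. Then $t\ge T$. With $\omega=B\varepsilon_T/\Lambda$, Theorem IV.2(i) gives
$$W(P_t)\ge w_{ml}-\omega\rho,\qquad W(P_{t'})\le w_{ml}+\omega\rho.$$
By (6), (9) and the definition of $T$, we have $w_{ml}\le cT\rho$ for small $\beta$, with $c$ independent of $\beta$. Lemma IV.4, applied to $\{0,\bar P_1,\dots,\bar P_M\}$, now yields
$$\gamma\le\frac{W(\tilde P_{t'})-W(\tilde P_t)}{\rho}\le2\omega+\frac{\eta_T}{1-\eta_T}(cT+\omega).$$
The right side tends to $0$ as $T\to\infty$, because $\eta_T$ decays exponentially. This is a contradiction for all sufficiently small $\beta$. ∎

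## V. Transmitting Measurements

The results above apply to (S4). For this scheme we can also determine when no margin is needed. Put
$$a=A^2,\qquad\sigma_m=r_mQ=C_m^2Q/R_m,\qquad\Gamma_j=1+a+\dots+a^{j-1}.$$
We call $\sigma_m$ the signal-to-noise ratio of sensor $m$. In this section any initial variance is allowed, so the predicted variance is considered on all of $[Q,\infty)$.

**Theorem V.1.** Consider the infinite horizon problem for the scalar scheme (S4).

(i) Suppose that
$$(1+\sigma_m)^2\ge1+A^2\quad\text{for every sensor }m. \tag{12}$$
Then $\psi_0-\psi_l$ is increasing on $[Q,\infty)$ for every sensor $l$. Hence the predicted variances at which silence is optimal form an interval starting at $Q$, possibly empty or unbounded.

(ii) Under (12), $\psi_m-\psi_l$ is also increasing on $[Q,\infty)$ whenever
$$\lambda_m\le\lambda_l\Big(1-\frac{1+A^2+A^4}{(1+\sigma_l)^2}\Big).$$

(iii) Condition (12) is sharp. Given $A$, $Q>0$ and $\sigma>0$ with $(1+\sigma)^2<1+A^2$, there is a two sensor problem with $\sigma_1=\sigma<\sigma_2$ in which transmission is the only optimal decision at $P=Q$, and silence is the only optimal decision at some $P'>Q$.

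The proof compares the contraction caused by a measurement with the number of steps needed to undo it.

**Lemma V.2.** Fix a sensor and omit its index. Let $P\ge Q$, $z=1+rP$ and $x=UP$. Let $j\ge1$ be such that $f^i(x)<P$ for $1\le i<j$.

(i) If $(1+\sigma)^2\ge\Gamma_2$, then $z^2\ge\Gamma_{j+1}$.

(ii) If $(1+\sigma)^2\ge\Gamma_3$, then $z^2\ge(1+\sigma)^2\Gamma_{j+1}/\Gamma_3$.

*Proof.* Since $z\ge1+\sigma$, both claims hold for $j=1$. Let $j\ge2$. As $rx=1-1/z$, the inequality $f^i(x)<P$ reads
$$z-1>a^i(1-1/z)+\sigma\Gamma_i. \tag{13}$$

(i) Take $i=1$ in (13) and multiply by $z$. This gives $z^2-az>(1+\sigma)z-a\ge1$, so $z-1/z>a$. Now take $i=j-1$ and multiply by $z+1$:
$$z^2-1>a^{j-1}(z-1/z)+\sigma(2+\sigma)\Gamma_{j-1}\ge a^j+a\Gamma_{j-1}=\Gamma_{j+1}-1.$$

(ii) By (13), $z>1+\sigma\Gamma_{j-1}$. Hence
$$\frac{z^2}{(1+\sigma)^2}\ge1+\frac{2\sigma}{1+\sigma}(\Gamma_{j-1}-1),\qquad\text{while}\qquad\frac{\Gamma_{j+1}}{\Gamma_3}=1+\frac{a^2}{\Gamma_3}(\Gamma_{j-1}-1).$$
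Finally, $2\sigma/(1+\sigma)\ge1-(1+\sigma)^{-2}\ge1-1/\Gamma_3\ge a^2/\Gamma_3$. ∎

*Proof of Theorem V.1.* Let $h$ and $v$ be the right derivatives of the concave increasing functions $H$ and $\min_m\psi_m$. They are decreasing and right continuous. By (4),
$$h(x)=1+av(f(x)),$$
so $1\le h\le h(0)<\infty$. Define
$$\chi(P)=\max_{m\ge1}\frac{h(U_mP)}{(1+r_mP)^2},$$
which is also decreasing and right continuous. The right derivative of $\psi_m$ is
$$(1-\lambda_m)h(P)+\lambda_m\frac{h(U_mP)}{(1+r_mP)^2}.$$
Consequently $v\le\max\{h,\chi\}$.

(i) It suffices to prove that $\chi\le h$ on $[Q,\infty)$. Suppose not, and let $P$ be the infimum of the points where this fails. Then $v\le h$ on $[Q,P)$. By right continuity $\chi(P)\ge h(P)$, so $v(P)\le\chi(P)$.

Let $m$ attain the maximum in $\chi(P)$, and put $x=U_mP$ and $z=1+r_mP$. Let $j\ge1$ be the least integer with $f^j(x)\ge P$. For $1\le i<j$ we have $f^i(x)\in[Q,P)$, so $h(f^{i-1}(x))\le1+ah(f^i(x))$. Also $h(f^{j-1}(x))\le1+av(P)$. Together these give
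$$h(x)\le\Gamma_j+a^jv(P). \tag{14}$$
By Lemma V.2(i),
$$\Gamma_{j+1}\chi(P)\le z^2\chi(P)=h(x)\le\Gamma_j+a^j\chi(P),$$
and therefore $\chi(P)\le1$.

If no such $j$ exists, then $a<1$. The same iteration, with Lemma V.2(i) for all $j$, gives $h(x)\le1/(1-a)\le z^2$, so again $\chi(P)\le1$.

In either case $\chi\le1\le h$ on $[P,\infty)$, which contradicts the choice of $P$.

(ii) We now know that $v\le h$ on $[Q,\infty)$. So (14) holds for every $P\ge Q$ with $x=U_lP$, and gives $h(U_lP)\le\Gamma_{j+1}h(P)$. If $j$ is infinite, read $\Gamma_{j+1}$ as $1/(1-a)$. The hypothesis implies $(1+\sigma_l)^2\ge\Gamma_3$. By Lemma V.2(ii), the right derivative of $\psi_m-\psi_l$ is at least
$$\Big(\lambda_l-\lambda_m-\frac{\lambda_l\Gamma_3}{(1+\sigma_l)^2}\Big)h(P)\ge0.$$

Part (iii) is proved in Example VI.4. ∎

**Remark V.3.** A finite horizon version of part (i), with no condition on the sensors, is stated in [1, Theorem V.2]. Its proof bounds a signed sum of four minima from below by the minimum of the signed sum, which is not valid. The statement also fails.

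In the notation of [1], take one sensor with $A=3$, $C_1=Q=R_1=\lambda_1=1$, $\beta=1/2$ and $E_1=64$. Then $f(P)=9P+1$ and $g_1(P)=1+9P/(1+P)$, and transmission is optimal at the last stage exactly when $P\ge8$. For $P\in\{1,2\}$ we have $g_1(P)<8<f(P)$. One stage earlier, the advantage of transmitting is therefore
$$\phi_{1,K-1}(P)=\tfrac12\big[f(P)-g_1(P)+g_1(f(P))-f(g_1(P))\big].$$
Thus $\phi_{1,K-1}(1)=-405/22>-849/40=\phi_{1,K-1}(2)$. This refutes the monotonicity, though not threshold optimality for one sensor. A similar failure of monotonicity was observed numerically, for discounted costs, in [8].

## VI. Examples

### A. Size of the Delay

**Example VI.1.** Take the scalar system of [1, Section VI-B], with $A=1.1$, $C_1=1.5$, $C_2=Q=R_1=R_2=1$, $\lambda_1=0.8$ and $\lambda_2=0.6$, and use (S3). Then $N=1$, $G=1/4.25$ and $\max_m\bar P_m\approx0.6395$. We can take $B=\kappa=2.72$, $\Lambda=1/4$, $\gamma=1-1/1.21$ and
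$$\varepsilon_3=\max_{S\ne\emptyset}\big(1-g_S^3(0)/\bar P_S\big)<0.006.$$
So (11) holds with $t_0=3$. From age three onwards the optimal schedule has an exact threshold structure, whatever the values of $\beta$, $E_1$ and $E_2$.

### B. Counterexamples

Both counterexamples use a scalar system, scheme (S3) or (S4), and two sensors that depend on a small parameter $\varsigma>0$ and on prices $d,e>0$.

- Sensor 1 has fixed $C_1$ and $R_1$, with $\lambda_1=\varsigma$ and $e_1=\varsigma d$.
- Sensor 2 has $C_2=1$, $R_2=\varsigma$, $\lambda_2=1$ and $e_2=e$.

Define
$$\rho_0=\inf_{j\ge1}\frac1j\Big(e+\sum_{i=0}^{j-1}f^i(0)\Big),\qquad H_0(x)=e+\inf_{j\ge1}\sum_{i=0}^{j-1}(f^i(x)-\rho_0).$$

**Lemma VI.2.** Suppose that $\rho_0<\lim_if^i(0)$. Let $Y=FX$ be such that $P=P(Y)$ and $P^+=P(U_1Y)$ do not depend on $\varsigma$, and $H_0(P)<e$. For small $\varsigma$, the only optimal decision at $Y$ is sensor 1 if $H_0(P)-H_0(P^+)>d$, and silence if $H_0(P)-H_0(P^+)<d$.

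*Proof.* See Appendix B. ∎

**Example VI.3.** We show that the theorem of [1] does not hold verbatim in (S3), and that $t_0$ has no bound valid for all systems.

Fix $T\ge6$, $Q=1$ and $a>1$. Choose a number $\rho_0\in(f^{T-1}(0),f^T(0))$ and put $e=\sum_{i<T}(\rho_0-f^i(0))$. This agrees with the definition of $\rho_0$ above. For $1\le t<T$ and $x$ near $f^t(0)$, the infimum in $H_0(x)$ is attained at $j=T-t$. There $H_0<e$, and $H_0$ has slope $\Gamma_{T-t}$.

As $r_1\to0$,
$$f^t(0)-g_{\{1\}}^t(0)=r_1k_t+O(r_1^2),\qquad k_t=\sum_{j=1}^ta^{t-j}f^j(0)^2.$$
Hence $\Delta_t=H_0(f^t(0))-H_0(g_{\{1\}}^t(0))$ satisfies
$$\Delta_{T-2}-\Delta_{T-1}=r_1\big[k_{T-2}-f^{T-1}(0)^2\big]+O(r_1^2).$$
At $a=1$ the bracket equals $\sum_{j\le T-2}j^2-(T-1)^2$, which is positive for $T\ge6$. It remains positive for $a>1$ close to $1$.

Fix such an $a$, then a small $r_1$, then $d\in(\Delta_{T-1},\Delta_{T-2})$, and finally a small $\varsigma$. By Lemma VI.2, sensor 1 must be scheduled at $F^{T-2}0$. At $F^{T-1}0$, where the error covariance is larger, silence is the only optimal decision.

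**Example VI.4.** We prove Theorem V.1(iii). Use (S4) with $\sigma_1=\sigma$ and $e=(1+2a)Q$. Note that $a>0$. Direct evaluation gives
$$\rho_0=(1+a)Q=f^2(0)<f^3(0),\qquad H_0(x)=x+a\min\{x,Q\}.$$
In particular $H_0<e$ on $[Q,f(Q))$.

The positive function $\Delta(P)=H_0(P)-H_0(U_1P)$ has right derivative
$$1-\frac{1+a}{(1+\sigma)^2}<0$$
at $Q$. Choose $P'\in(Q,f(Q))$ with $\Delta(P')<\Delta(Q)$, and choose $d$ strictly between these two values. By Lemma VI.2, for small $\varsigma$ the only optimal decisions are sensor 1 at $Q$ and silence at $P'$. Also $\sigma_2=Q/\varsigma>\sigma$.

## VII. Conclusion

The threshold theorem of [1] extends to optimal fusion, with a margin that vanishes as the time since the last reception grows. For unstable systems and average cost, the structure is exact when energy is sufficiently expensive. With complete records or a scalar state, it is then also exact at any price after a fixed delay. For scalar measurement transmission and average cost, the signal-to-noise ratio $\sqrt{1+A^2}-1$ is the sharp level that guarantees a transmission threshold. We have not obtained a rate for $\varepsilon_t$ in (S2), and correlated packet drops remain to be treated.

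## Appendix

### A. Proof of Theorem III.1

We use the vanishing discount method [13]. For $\alpha\in[1/2,1)$, let
$$V_\alpha(X)=\inf\mathbb E\sum_{k\ge0}\alpha^k\big[\operatorname{tr}P(X_k)+\alpha e_{m_{k+1}}\big],\qquad X_0=X,$$
where the infimum is over schedules. Put $\rho_\alpha=(1-\alpha)V_\alpha(0)$.

For a fixed schedule and fixed channel outcomes, $X_k$ is a concave increasing function of $X$. So $V_\alpha(X)-\operatorname{tr}P(X)$ is concave and increasing, with values in $[0,\infty]$. Always scheduling a most reliable sensor shows, by (1) and (3), that $\rho_\alpha$ is bounded. We claim that
$$V_\alpha(X)-V_\alpha(0)\le b\rho_\alpha\max\{1,\|X\|\}, \tag{15}$$
with $b$ independent of $\alpha$, the costs and the $\lambda_m$. By concavity and monotonicity, it suffices to prove such a bound at one fixed positive definite state.

*Schemes (S1), (S3) and (S4).* Let $\mathbf G$ be the state with every entry equal to $G$. Starting from $0$, every entry of $X_k$ is at least $g_{\{1,\dots,M\}}^k(0)$, by induction. So $X_N\ge\mathbf G$, and $V_\alpha(0)\ge\alpha^NV_\alpha(\mathbf G)$. Hence
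$$V_\alpha(\mathbf G)-V_\alpha(0)\le N\alpha^{-N}\rho_\alpha. \tag{16}$$

*Scheme (S2).* Here receptions make the state singular, so we vary the noise instead. For a sequence $s=(s_j)_{j\ge1}$ of nonnegative numbers, let $V(X,s)$ be the discounted value when the covariances of $w_{j-1},v_{1,j},\dots,v_{M,j}$ are multiplied by $s_j$. The local filter gains are kept fixed.

For a fixed schedule and fixed linear estimators, the cost is affine and increasing in $(X,s)$. Thus $V$, which is the infimum of these costs, is concave and increasing.

Choose $\theta\in(0,1)$ with $\|\bar A_m^i\|^2=O(\theta^i)$ for all $m$. For $u\ge-1$, let $s(u)$ be the sequence $1+u\theta^j$. Let $I_x$ be the state whose $x$-block is the identity and whose other blocks vanish.

*Step 1.* If the noise is switched off for the first $i$ steps and unchanged afterwards, the value at $0$ is $\alpha^iV_\alpha(0)\ge V_\alpha(0)-i\rho_\alpha$. The sequence $s(-1)$ is the mixture of these noise patterns with weights $(1-\theta)\theta^i$, $i\ge0$. Therefore
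$$V(0,s(-1))\ge V_\alpha(0)-\rho_\alpha\theta/(1-\theta).$$
Concavity in $u$ then gives
$$V(0,s(u))\le V_\alpha(0)+u\rho_\alpha\theta/(1-\theta),\qquad u\ge0. \tag{17}$$

*Step 2.* We show that $V_\alpha(I)\le V(I_x,s(u))$ for a fixed $u\geq0$. Start from the state $I$, and fix a reception pattern. Put $\Xi_{m,i}=[\bar A_m^{i-1}K_m\ \cdots\ K_m]$. If the first packet of sensor $m$ arrives at time $i$, it equals
$$\bar A_m^i\hat x_{m,0}+\Xi_{m,i}y,$$
where $y$ stacks $y_{m,1},\dots,y_{m,i}$. Each later packet, after subtracting a known linear function of the preceding one, equals $\Xi_{m,i'}$ applied to the $i'$ new measurements.

The matrices $\Xi_{m,i}\Xi_{m,i}^\top$ increase with $i$ and have constant range for $i\ge n$. So the pseudoinverses $\Xi_{m,i}^+$ are bounded. Multiplying the first packet by $\Xi_{m,i}\Xi_{m,i}^+$ gives
$$\Xi_{m,i}(y+\zeta),\qquad\zeta=\Xi_{m,i}^+\bar A_m^i\hat x_{m,0}.$$
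For a suitable $u$, independent of $i$ and $m$,
$$\operatorname{Cov}\zeta\le\operatorname{diag}(u\theta^jR_m)_{j\le i}.$$
Also, $\zeta$ is independent of $x_0$, of the noises and of the other initial local estimates.

By adding independent Gaussian noise to these data, the estimator can reproduce, jointly in law with the process, the data of the problem with initial state $I_x$ and measurement covariances $(1+u\theta^j)R_m$. Its error is therefore no larger than in that problem. Increasing the process noise as well proves the assertion.

*Step 3.* Choose $u'$ with $u'\theta^N\ge u$ and $u'\theta^NG\ge I$. Start from $0$ with noise $s(u')$. Even given all measurements, $x_N$ has covariance at least $I$, so $X_N\ge I_x$. Moreover $s_{N+j}(u')\ge s_j(u)$. Hence
$$\alpha^NV(I_x,s(u))\le V(0,s(u')).$$
Combining this with Step 2 and (17) gives
$$V_\alpha(I)-V_\alpha(0)\le\alpha^{-N}\Big(N+\frac{u'\theta}{1-\theta}\Big)\rho_\alpha.$$
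This completes the proof of (15).

*Passage to the limit.* By (15) and Tychonoff's theorem, there is a net $\alpha\uparrow1$ along which $\rho_\alpha\to\rho$ and $V_\alpha-V_\alpha(0)\to H$ pointwise. At each state, the discounted Bellman equation involves only finitely many values of $V_\alpha$, so it passes to the limit as (4). Concavity, monotonicity and (5) follow in the same way. In (S3) we have $\bar X_m\le\kappa\mathbf G$, so (16) and concavity give $H(\bar X_m)\le N\kappa\rho$.

Summing (4) along a minimizing schedule, and using $H\ge0$, bounds its average cost by $\rho$. Conversely, every nonnegative sequence $(c_k)$ satisfies the Abelian inequality
$$\limsup_{K\to\infty}\frac1K\sum_{k<K}c_k\ge\limsup_{\alpha\uparrow1}(1-\alpha)\sum_k\alpha^kc_k.$$
So no schedule has average cost below $\rho$. Finally, $P(X_k)\ge G$ for $k\ge N$, which gives $\rho\ge\operatorname{tr}G>0$. ∎

### B. Proof of Lemma VI.2

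Let $\Psi=\min_m\psi_m$. This function is concave and increasing, with $\Psi(0)=0$ and $\Psi(F0)=\rho$. Let $\mathbf 1$ be the state with all entries equal to $1$. Since $F(\varsigma\mathbf 1)\le(1+a\varsigma/Q)F0$, (4) gives
$$H(\varsigma\mathbf 1)\le\varsigma(1+a\rho/Q).$$

For every $X$ we have $U_2FX\le\varsigma\mathbf 1$. Hence $\rho\le\psi_2(F0)\le e+\varsigma(1+a\rho/Q)$. So $\rho$ stays bounded as $\varsigma\to0$, and $\psi_2(FX)=e+O(\varsigma)$ uniformly in $X$. Also $\psi_1\ge(1-\varsigma)H$. With $x=P(X)$, it follows that
$$H(X)=x-\rho+\min\{H(FX),e\}+O(\varsigma),$$
uniformly in $X$.

Write $\Sigma_j(x)=\sum_{i<j}(f^i(x)-\rho)$. Iterating a fixed number $j_0$ of times gives
$$H(X)=\min\Big\{e+\min_{1\le j\le j_0}\Sigma_j(x),\ H(F^{j_0}X)+\Sigma_{j_0}(x)\Big\}+O(\varsigma). \tag{18}$$
Taking $X=0$ and arbitrary $j_0$ shows that $\limsup_{\varsigma\to0}\rho\le\rho_0$.

Since $\rho_0<\lim_if^i(0)$, we can fix $j_0$ so that, for all small $\varsigma$,
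$$f^{j_0}(0)>\max\{\rho,\rho_0\},\qquad\sum_{1\le i<j_0}(f^i(0)-\rho)\ge e.$$
Then the last entry in (18) is at least $e+\Sigma_1(x)$ and can be dropped. Also, indices $j>j_0$ play no part in the definition of $H_0$.

At $X=0$, (18) now reads $e+\min_{j\le j_0}\Sigma_j(0)=O(\varsigma)$. As a function of $\rho$, the left side has slope at most $-1$ and vanishes at $\rho_0$. Hence $\rho\to\rho_0$, and $H(X)-H_0(P(X))\to0$ uniformly in $X$.

Consequently
$$\psi_0(Y)\to H_0(P)<e=\lim\psi_2(Y),$$
$$\frac{\psi_0(Y)-\psi_1(Y)}{\varsigma}=H(Y)-H(U_1Y)-d\to H_0(P)-H_0(P^+)-d.$$
The lemma follows. ∎
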